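# The Smoothness Threshold for Efficient Estimation of Nonlinear Spectral Functionals in Continuous-Time Stationary Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract** A centered stationary Gaussian process is observed on $[0,T]$. Its spectral density $f$ lies in a ball of the class $\mathbf H_p(\beta)$ and may vanish or be unbounded. We estimate $\Phi(f)$ for a functional $\Phi$ of Hölder smoothness $s\in(1,3]$ on $L^2$. Let $\gamma>0$ be the $L^2$-smoothness of the ball. We construct an estimator, independent of $p$ and $\beta$, that is asymptotically efficient when $\beta>1/(2s-2)$ and $\gamma>1/(2\min\{s,2\})$. For $\gamma\le1/2$ this requires some smoothness of the gradient of $\Phi$. If either inequality fails, some functional of the same type has no efficient estimator. We also find the minimax mean square risk for the least favorable functional, up to a factor $T^{o(1)}$. The main tool is a decomposition of the process that justifies sample splitting without mixing conditions.

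**Keywords** Efficient nonparametric estimation · Nonlinear spectral functionals · Continuous-time stationary process · Long memory · Bias correction · Minimax bounds

**Mathematics Subject Classification** 62G05 · 62G20 · 62M15 · 60G10

## 1 Introduction

### 1.1 The Problem and Objectives

*The problem.* Let $\mathbf X_T=\{X(t),\,0\le t\le T\}$ be a path of a real, centered, mean square continuous stationary Gaussian process with unknown spectral density $f$. For a known functional $\Phi$, we ask how smooth $f$ and $\Phi$ must be for $\Phi(f)$ to have an asymptotically efficient estimator.

For discrete time, efficient estimators were found by Has'minskii and Ibragimov [12], Dahlhaus and Wefelmeyer [6] and Ginovyan [8]. Our starting point is Theorem 3.2 of Ginovyan [9], which treats continuous time. It assumes that $f\in\mathbf H_p(\beta)$ and that $\Phi'$ is $\delta$-Hölder on $L^2$, and it asserts the efficiency of an undersmoothed plug-in statistic when

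$$1\le p\le2,\qquad \beta>\frac1p,\qquad \beta>\frac12+\frac1{2\delta}.\tag{1.1}$$

The second inequality makes $f$ bounded. For later work on spectral functionals see [10] and the survey [11]. We know of no weakening of (1.1).

More is known for other models. In Gaussian white noise, the threshold $s>1+1/(2\beta)$ for functionals of smoothness $s$ goes back to Ibragimov, Nemirovskii and Khas'minskii [13]; see also [16, 19]. The threshold $1/4$ for the integrated squared probability density is due to Bickel and Ritov [2]. Koltchinskii and Li [15] and Chang and Kuchibhotla [5] give general theories based on Taylor expansion and sample splitting. These theories need independent subsamples. In our model, one part of the path may determine all the rest.

Our objective is to find the exact threshold in the spectral problem. We proceed as follows.

- We construct an adaptive efficient estimator (Theorem 3.1). For $p\le2$ and $\beta>1/p$, the last condition in (1.1) becomes $\beta>1/(2\delta)$. Under a smoothness condition on the gradient, the theorem also covers unbounded densities. For $\int f^2$ and $p=2$, it replaces $\beta>1$ by $\beta>1/4$.
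- We show that our two inequalities for the smoothness indices cannot be relaxed for the class of functionals considered, even to equalities (Theorem 3.2). One of them comes from the fact that covariances at lags beyond $T$ are not observed.
- We determine the exponent of the minimax risk for the least favorable functional (Theorem 3.3).

### 1.2 The Model

Write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. Put $\hat h(u)=\int e^{iu\lambda}h(\lambda)\,d\lambda$. A spectral density is an even, nonnegative, integrable function, and its Fourier transform is the covariance function.

**Hölder classes** Fix an even $\chi\in C^\infty$ with $0\le\chi\le1$, $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$. Let $V_N$ be the Fourier multiplier $\chi(u/N)$. Put $D_0=V_1$ and $D_j=V_{2^j}-V_{2^{j-1}}$. The Hölder–Nikol'skii class $\mathbf H_p(\beta)=B^\beta_{p,\infty}$ has the norm

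$$\|h\|_{p,\beta}=\|h\|_p+\sup_{j\ge0}2^{j\beta}\|D_jh\|_p .$$

It is the class used in [9] when $\beta$ is not an integer, and contains that class otherwise.

For $1\le p<\infty$ and $L>0$, let $\Sigma$ be the set of spectral densities with $\|f\|_{p,\beta}\le L$. If $p>2$ we also require $\|f\|_1\le L$. Set

$$\gamma=\beta-\frac1p+\frac12\quad(p\le2),\qquad\gamma=\frac{\beta p}{2(p-1)}\quad(p>2).$$

**Assumption 1.1** The spectral density of $X$ belongs to $\Sigma$, and $\gamma>0$.

*Remark 1.1* We do not impose the Muckenhoupt condition of [9]. Taken over all intervals, that condition gives $\int_{R/2}^Rf\ge c\int_{-R}^Rf$ for every $R$, which is impossible for a nonzero integrable $f$. We therefore prove the information bound directly.

**Smooth functionals** Let $L^2_e$ be the space of real even functions in $L^2$. Let $s=k+\delta$, with $k\in\{1,2\}$ and $0<\delta\le1$, and put $\bar s=\min\{s,2\}$. We write $\Phi\in\mathbf C^s$ if $\Phi:L^2_e\to\mathbb R$ is $k$ times Fréchet differentiable and

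$$\|\Phi\|_{(s)}=|\Phi(0)|+\|\Phi'(0)\|+\mathbf 1_{\{k=2\}}\sup_x\|\Phi''(x)\|+\sup_{x\ne y}\frac{\|\Phi^{(k)}(x)-\Phi^{(k)}(y)\|}{\|x-y\|^\delta}<\infty .$$

Here $\Phi'(x)\in L^2_e$, and $\Phi''$ carries the operator norm. The functionals of [9] correspond to $k=1$. We put

$$\sigma^2(f)=4\pi\|f\,\Phi'(f)\|^2 .$$

**Definition 1.1** Condition $(\mathcal G)$ holds if either $\gamma>1/2$, or $\sup_{f\in\Sigma}\|\Phi'(f)\|_{2,\gamma'}<\infty$ for some $\gamma'>1/2-\gamma$.

Thus $(\mathcal G)$ is automatic when $p\le2$ and $\beta>1/p$. For $\gamma<1/2$ some condition on the gradient is needed even for linear functionals, as the proof of Theorem 3.3 shows.

Section 2 contains the information bound and the notions of efficiency. Section 3 states the main results, and Section 4 gives the proofs. Throughout, $T$ is large. The constants $C,c$, and those implied by $\lesssim$, do not depend on $T$ or on $f\in\Sigma$.

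## 2 Preliminary Results

### 2.1 Local Asymptotic Normality

Let $\mathbb P_{T,f}$ be the law of $\mathbf X_T$. Let $\mathcal D$ be the set of densities $c(1+\lambda^2)^{-1}+b(\lambda)$, where $c>0$ and $b\in C_c^\infty$ is even and nonnegative. We need local asymptotic normality (LAN) only on $\mathcal D$, where it is classical in nature.

**Theorem 2.1** *Let $f\in\mathcal D$, let $h\in C^\infty_c$ be even, and put $\theta_t=f(1+th/\sqrt T)$. Then, under $\mathbb P_{T,f}$,*

$$\ln\frac{d\mathbb P_{T,\theta_t}}{d\mathbb P_{T,f}}=tS_T-\frac{t^2\|h\|^2}{8\pi}+o_P(1),\qquad S_T\Rightarrow N\Big(0,\frac{\|h\|^2}{4\pi}\Big).$$

### 2.2 Limiting Distributions. H-Efficiency

We use the terminology of [9].

**Definition 2.1** An estimator $\widehat\Phi_T$ is *H-efficient* at $f$ if, under $\mathbb P_{T,\theta_T}$,
$$\sqrt T\big(\widehat\Phi_T-\Phi(\theta_T)\big)\Rightarrow N(0,\sigma^2(f))$$
whenever $\theta_T=f(1+h/\sqrt T)\in\Sigma$ with $h\in L^2_e$ bounded.

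At points where LAN holds in a dense set of directions, the convolution theorem shows that no regular estimator has a more concentrated limit.

### 2.3 A Lower Bound for the Asymptotic Minimax Risk. IK-Efficiency

Let $\mathbf W$ be the set of even loss functions $w$ that are nondecreasing on $[0,\infty)$ and satisfy $w(0)=0$. Let $\mathbf W_{\rm pol}$ and $\mathbf W_e$ consist of those with a polynomial majorant and a majorant $Ce^{C|x|}$, respectively. Put $\Sigma(f,\epsilon)=\{\theta\in\Sigma:\|\theta-f\|<\epsilon\}$. The letters $\zeta,\zeta_1,\zeta_2,\dots$ denote independent standard normal variables.

**Theorem 2.2** *Let $\Phi\in\mathbf C^s$ satisfy $(\mathcal G)$. For every $f\in\Sigma$, $\epsilon>0$ and $w\in\mathbf W$,*

$$\liminf_{T\to\infty}\ \inf_{\widehat\Phi_T}\ \sup_{\theta\in\Sigma(f,\epsilon)}\mathbb E_\theta\, w\big(\sqrt T(\widehat\Phi_T-\Phi(\theta))\big)\ge\mathbb E\,w(\sigma(f)\zeta).$$

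**Definition 2.2** An estimator is *IK-efficient* at $f$ for the loss $w$ if

$$\lim_{\epsilon\to0}\ \limsup_{T\to\infty}\ \sup_{\theta\in\Sigma(f,\epsilon)}\mathbb E_\theta\, w\big(\sqrt T(\widehat\Phi_T-\Phi(\theta))\big)=\mathbb E\,w(\sigma(f)\zeta).$$

## 3 Main Results

### 3.1 Asymptotically Efficient Estimators

For an interval $B$ put

$$d_B^X(\lambda)=(2\pi|B|)^{-1/2}\int_BX(t)e^{-it\lambda}dt,\qquad I_B=I^X_B=|d^X_B|^2 .$$

Let $\ell=T/\ln T$ and $n=(T-3\ell)/2$. We use three blocks separated by gaps of length $\ell$:

$$B_0=[0,\ell],\qquad B_1=[2\ell,2\ell+n],\qquad B_2=[3\ell+n,T].$$

The block $B_0$ gives a pilot estimator. Put

$$\kappa=\ln^2T,\qquad\rho_j=(2^j/\ell)^{1/2},\qquad K_j(\lambda)=\frac{2^j}{\pi(1+4^j\lambda^2)} .$$

With $\operatorname{soft}(y,\tau)=\operatorname{sign}(y)(|y|-\tau)_+$, applied pointwise, define

$$f_T^*=\sum_{j\ge0:\ \kappa\rho_j\le1}\operatorname{soft}(D_jI_{B_0},\tau_j),\qquad\tau_j=\kappa\rho_j\,K_j*I_{B_0}.\tag{3.1}$$

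Thresholds proportional to local means of the periodogram were proposed by Fryzlewicz, Nason and von Sachs [7].

Next put $J_i=V_\ell I_{B_i}$ for $i=1,2$, put $J=(J_1+J_2)/2$, and let

$$\widetilde\Phi_T=\Phi(f_T^*)+\langle\Phi'(f_T^*),J-f_T^*\rangle+\tfrac12\mathbf 1_{\{k=2\}}\Phi''(f_T^*)[J_1-f_T^*,J_2-f_T^*].\tag{3.2}$$

This is a Taylor correction of the kind used in [5, 13, 15, 19]. Our estimator $\widehat\Phi_T$ is $\widetilde\Phi_T$ truncated at the levels $\pm(\ln T)^{1/8}$. It does not involve $p$, $\beta$, $L$ or $\delta$.

**Theorem 3.1** *Let $1\le p<\infty$, $1<s\le3$ and $\Phi\in\mathbf C^s$. Suppose that*

$$\beta>\frac1{2(s-1)}\qquad\text{and}\qquad\gamma>\frac1{2\bar s}.\tag{3.3}$$

(a) *For every $m\ge1$,*
$$\sup_{f\in\Sigma}\mathbb E_f\big|\sqrt T\big(\widehat\Phi_T-\Phi(f)-\langle\Phi'(f),J-f\rangle\big)\big|^m\to0 .$$

*If $(\mathcal G)$ also holds, then:*

(b) *Whenever $f_T,f\in\Sigma$ and $\|f_T-f\|\to0$, we have $\sqrt T(\widehat\Phi_T-\Phi(f_T))\Rightarrow N(0,\sigma^2(f))$ under $\mathbb P_{T,f_T}$. In particular, $\widehat\Phi_T$ is H-efficient.*

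(c) *At every $f\in\Sigma$ with $\sigma(f)>0$, $\widehat\Phi_T$ is IK-efficient for all $w\in\mathbf W_{\rm pol}$. If $\gamma>1/2$ and $s\le2$, this holds for all $w\in\mathbf W_e$.*

The last case of (c) includes the whole range (1.1).

*Example 3.1* Let $\Phi(f)=\int f^2$, so that $s=3$ and $\Phi'(f)=2f$. Since $\beta\ge\gamma$, both (3.3) and $(\mathcal G)$ hold when $\gamma>1/4$. For $p\le2$ this means $\beta>1/p-1/4$, whereas (1.1) needs $\beta>1$. For $\gamma<1/4$, the pair of densities (4.13) below shows that the rate $T^{-1/2}$ is unattainable on $\Sigma$. For $p<2$ the threshold is therefore strictly higher than in white noise, where $\beta>1/(2p)$ suffices (Cai and Low [4]).

*Example 3.2* The long-memory density $|\lambda|^{-\alpha}(1+\lambda^2)^{-1}$, $0<\alpha<1/2$, belongs to $\mathbf H_2(1/2-\alpha)$. Hence $\int f^2$ is estimated efficiently for all $\alpha<1/4$. This is exactly the range in which the variance $16\pi\int f^4$ is finite.

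### 3.2 Sharpness and Asymptotic Bounds for the Minimax Mean Square Risk

Let $\mathcal F^s$ consist of those $\Phi\in\mathbf C^s$ whose gradients $\Phi'(f)$, $f\in\Sigma$, are bounded in $\mathbf H_2(\min\{1/2,(\bar s-1)\gamma\})$. Under (3.3), every member of $\mathcal F^s$ satisfies $(\mathcal G)$.

**Theorem 3.2** *Let $1\le p<\infty$, $1<s\le3$ and $\gamma>0$. If (3.3) fails, there are $\Phi\in\mathcal F^s$ and $f_0\in\Sigma\cap\mathcal D$ with $\sigma(f_0)>0$ such that, for every $\epsilon>0$,*

$$\limsup_{T\to\infty}\ \inf_{\widehat\Phi_T}\ \sup_{\theta\in\Sigma(f_0,\epsilon)}T\,\mathbb E_\theta\big(\widehat\Phi_T-\Phi(\theta)\big)^2\ge2\sigma^2(f_0).$$

*Consequently, (3.3) is necessary and sufficient for every $\Phi\in\mathcal F^s$ to have an estimator that is IK-efficient for quadratic loss wherever $\sigma>0$. If $\gamma>1/2$, the same is true with $\mathbf C^s$ in place of $\mathcal F^s$.*

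The next result is a nonlinear counterpart of Theorem 3.3 in [9]. It needs no condition on the gradient.

**Theorem 3.3** *Let $1\le p<\infty$, $1<s\le3$ and $\gamma>0$. Then*

$$\Delta_T^2:=\sup_{\|\Phi\|_{(s)}\le1}\ \inf_{\widehat\Phi_T}\ \sup_{f\in\Sigma}\mathbb E_f\big(\widehat\Phi_T-\Phi(f)\big)^2=T^{-\min\{1,\ 2\gamma,\ 2s\beta/(2\beta+1)\}+o(1)} .$$

*The lower bound holds with a constant factor in place of $T^{o(1)}$.*

## 4 Proofs

### 4.1 Auxiliary Results

We use the following standard facts [20]. For $p\le r\le\infty$,

$$\|D_jh\|_r\lesssim2^{j(1/p-1/r)}\|D_jh\|_p.\tag{4.1}$$

On bounded subsets of $\mathbf H_p(\beta)$ we have $\|h-V_Nh\|_p\lesssim N^{-\beta}$, and $\|h(\cdot+x)-h\|_p\lesssim|x|^b$ for $0<b<\min\{\beta,1\}$. Hence also $\|F_N*h-h\|_p\lesssim N^{-b}$, where $F_N$ is the Fejér kernel, defined by $\hat F_N(u)=(1-|u|/N)_+$.

**Lemma 4.1** *The set $\Sigma$ is bounded in $\mathbf H_2(\gamma)$. Under $(\mathcal G)$ there are $q\in(2,\infty]$ and $q'$ with $1/q+1/q'=1/2$ such that:*

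(a) *$\Sigma$ is bounded in $\mathbf H_q(c)$ for some $c>0$;*

(b) *if $f_T,f\in\Sigma$ and $\|f_T-f\|\to0$, then $f_T\to f$ in $L^q$ and $\Phi'(f_T)\to\Phi'(f)$ in $L^{q'}$.*

*In particular, $\sigma$ is then finite and $L^2$-continuous on $\Sigma$.*

*Proof* The first claim follows from (4.1) if $p\le2$, and from interpolation between $\|D_jf\|_1$ and $\|D_jf\|_p$ if $p>2$.

If $\gamma>1/2$, take $q=\infty$ and $q'=2$. Otherwise take $1/2-\gamma<1/q<\min\{\gamma',1/2\}$; then the gradients are bounded in $\mathbf H_{q'}(\gamma'-1/q)$ by (4.1). In both cases (4.1) gives (a). Assertion (b) follows on approximating uniformly by $V_N$, which maps $L^2$ continuously into $L^q$ and $L^{q'}$. □

For a real or $L^2$-valued random element $\xi$, write $|\xi|_m=(\mathbb E\|\xi\|^m)^{1/m}$, $m\ge2$. We need three Gaussian inequalities.

- A polynomial $\xi$ of degree at most $d$ in Gaussian variables, or an $L^2$-limit of such polynomials, satisfies $|\xi|_m\le m^{d/2}|\xi|_2$ (hypercontractivity, [14]). For $d=2$ this gives $\mathbb P(|\xi|>x|\xi|_2)\le Ce^{-cx}$.
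- Bernstein's inequality gives
$$\Big|\sum\mu_i(\zeta_i^2-1)\Big|_m\lesssim\sqrt m\Big(\sum\mu_i^2\Big)^{1/2}+m\max|\mu_i|.\tag{4.2}$$
- A locally Lipschitz function $G$ of a standard Gaussian vector satisfies, with a dimension-free constant [21],
$$|G-\mathbb EG|_m\le C\sqrt m\,|\nabla G|_m.\tag{4.3}$$

Let $\Pi_B$ be the orthogonal projection of complex $L^2$ onto the Fourier transforms of functions supported in $B$. Functions act on $L^2$ by multiplication, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. The kernel of $\Pi_B$ satisfies

$$|\Pi_B(\lambda,\mu)|^2=\frac{|B|}{2\pi}F_{|B|}(\lambda-\mu).\tag{4.4}$$

**Lemma 4.2** (a) *For any centered Gaussian process on $B$, $|I_B(\lambda)|_m\le Cm\,\mathbb EI_B(\lambda)$ and $|I_B|_m\le Cm\|\mathbb EI_B\|$.*

(b) *If the process has spectral density $f\in L^2$, then $\mathbb EI_B=F_{|B|}*f$. For bounded real $h$, the variable $\int h(I_B-\mathbb EI_B)$ has the form $\sum\mu_i(\zeta_i^2-1)$, where*

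$$2\sum\mu_i^2\le\frac{4\pi}{|B|}\int h^2\,(F_{|B|}*f^2),\qquad\max|\mu_i|\le\frac{2\pi}{|B|}\|f\|_\infty\|h\|_\infty .$$

*Proof* Part (a) follows from the Gaussian moments of $d_B(\lambda)$ and Minkowski's inequality.

In (b), replacing $h$ by its even part leaves the variable unchanged and does not increase the bounds. After a Fourier transform, the covariance operator is $2\pi\Pi_Bf\Pi_B$, and the quadratic form has operator $|B|^{-1}\Pi_Bh\Pi_B$. The $\mu_i$ are the eigenvalues of the product of these operators. It remains to note that $\operatorname{tr}(\Pi_Bf\Pi_Bh\Pi_B)^2\le\|f\Pi_Bh\|^2_{HS}$ and to apply (4.4). □

The next lemma is the key step. Finite-range decompositions are known for Gaussian fields with special covariances; see [3, 18]. The version below holds on a bounded interval, up to a negligible perturbation, and needs only $L^2$-smoothness of $f$.

**Lemma 4.3** *Let $f\in\Sigma$ and $0<\gamma_0<\min\{\gamma,1\}$. There are spectral densities $f_1$ and $\nu$, depending on $T$, with the following properties.*

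(a) *$\hat f_1(u)=0$ for $|u|\ge\ell$.*

(b) *$\|f-f_1\|\lesssim T^{-\gamma_0}$, $\|f_1\|_\infty\lesssim T^{(1/2-\gamma_0)_+}$, $\|f_1\|_4\lesssim\|f\|_4$, and $\|\nu\|\le C_KT^{-K}$ for every $K$.*

(c) *Let $U$ be a stationary Gaussian process with density $\nu$, independent of $X$. On $[0,T]$, the process $X+U$ has the law of $Y+Z$, where $Y$ and $Z$ are independent centered Gaussian processes, $Y$ has spectral density $f_1$, and $\|\mathbb EI_B^Z\|\lesssim T^{-\gamma_0}$ for all intervals $B\subset[0,T]$.*

*Proof* Fix a real even Schwartz function $\psi$ with $\|\psi\|=1$ and $\operatorname{supp}\hat\psi\subset[-1,1]$. Put $N=\ell/2$ and $\psi_j(\lambda)=\psi(N\lambda-j)$, $j\in\mathbb Z$. Poisson's formula gives $\sum_j\psi_j^2=1$.

Let $R=T^\eta$ with a small $\eta>0$, and let $S_j=\{\lambda:|N\lambda-j|\le R\}$. Let $\alpha_j$ be the mean of $f$ over $S_j$, and set

$$b_j=\|f-\alpha_j\|_{L^2(S_j)},\qquad c_j=(\alpha_j-\sqrt T\,b_j)_+,$$

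$$f_1=\sum_jc_j\psi_j^2,\qquad\nu=\sum_j\alpha_j\psi_j^2\mathbf 1_{S_j^c}.$$

Both functions are even and nonnegative. Each point lies in at most $2R+1$ of the intervals $S_j$, so $\sum\alpha_j^r\le2N\|f\|_r^r$ for $1\le r<\infty$. Jensen's inequality now gives

$$\|f_1\|_r^r\le2\|f\|_r^r,\qquad\|\nu\|_r^r\le2\|f\|_r^r\int_{|x|>R}\psi^2 .$$

This proves that $f_1$ and $\nu$ are integrable, and gives the last two bounds in (b). Assertion (a) holds because it holds for each $\psi_j^2$. Since $|S_j|\ge1/T$, (4.1) gives

$$\|f_1\|_\infty\le\sup_j\alpha_j\le\|V_Tf\|_\infty+\sqrt T\|f-V_Tf\|\lesssim T^{(1/2-\gamma_0)_+}.$$

Take $\gamma_0<\gamma_1<\min\{\gamma,1\}$. Writing each $b_j^2$ as a double integral, we get

$$\sum_jb_j^2\lesssim N\int_{|x|\le2R/N}\|f(\cdot+x)-f\|^2dx\lesssim R(R/N)^{2\gamma_1}.$$

Apply Jensen's inequality to both sums in
$$f-f_1=\sum(f-\alpha_j)\psi_j^2+\sum(\alpha_j-c_j)\psi_j^2,$$
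and in the first sum split each integral between $S_j$ and $S_j^c$. For $\eta$ small this gives

$$\|f-f_1\|^2\lesssim\Big(1+\frac TN\Big)\sum_jb_j^2+\int_{|x|>R}\psi^2\lesssim T^{-2\gamma_0}.$$

It remains to prove (c). Let $P$ be the Fourier transform of a function in $L^2[0,T]$, and put $Q_j=\psi_jP$. The spectrum of $Q_j$ lies in an interval of length at most $2T$. Hence $\|Q_j\|_\infty\le\sqrt T\|Q_j\|$ and $\|Q_j\|_4^2\le\sqrt T\|Q_j\|^2$. By the Cauchy–Schwarz inequality,

$$\int_{S_j}f|Q_j|^2+\alpha_j\int_{S_j^c}|Q_j|^2\ge\alpha_j\|Q_j\|^2-b_j\|Q_j\|_4^2\ge(\alpha_j-\sqrt T\,b_j)\|Q_j\|^2 .$$

The left side is nonnegative, so it is at least $c_j\|Q_j\|^2$. Summing over $j$ gives

$$\int(f+\nu-f_1)|P|^2\ge0 .$$

Thus, with $z=f+\nu-f_1$, the continuous kernel $\hat z(t-t')$ is nonnegative definite on $[0,T]^2$, although $z$ may change sign. Let $Z$ have this covariance. Then $X+U$ and $Y+Z$ have the same covariance on $[0,T]$, and $\|\mathbb EI_B^Z\|=\|F_{|B|}*z\|\lesssim T^{-\gamma_0}$. □

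**Lemma 4.4** *Let $0<a<a_*:=\min\{\beta/(2\beta+1),\gamma\}$ and $\mathcal E=\|f_T^*-f\|$.*

(a) *The map $I_{B_0}\mapsto f_T^*$ is Lipschitz in $L^2$, with constant $O(\ln T)$.*

(b) *$|\mathcal E|_m\le C_mT^{-a}$.*

(c) *If $\gamma>1/2$, then $|\mathcal E|_m\lesssim\sqrt m\,T^{-a}+m(T\ln T)^{-1/2}$, uniformly in $m\ge2$.*

*Proof* (a) The function $\operatorname{soft}$ is 1-Lipschitz in each argument, $\kappa\rho_j\le1$, and (3.1) has $O(\ln T)$ terms.

(b) Write $I=I_{B_0}$ and $F=F_\ell$, and choose $a<\gamma_0<a_*$. Put

$$\theta_j=D_j(F*f),\qquad M_j=K_j*F*f,\qquad v_j^2=K_j*F*f^2-M_j^2 .$$

Summing over the levels in (3.1), we have $\|\sum_j\theta_j-f\|\lesssim T^{-a}$. Pointwise,

$$|\operatorname{soft}(D_jI,\tau_j)-\theta_j|\le\min\{|\theta_j|,2\tau_j\}+W_j,\qquad W_j=(|D_jI-\theta_j|-\tau_j)_+ .$$

It suffices to bound each of the two terms by $\ell^{-\gamma_0}$ times a power of $\ln T$.

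Consider $W_j$ first. The kernel of $D_j$ is $O(K_j)$, and $K_j^2\le2^jK_j$. By Lemma 4.2(b), both $D_jI(\lambda)$ and $K_j*I(\lambda)$ have standard deviation $O(\rho_j(M_j+v_j)(\lambda))$.

At points where $v_j\ge M_j$, this gives $|W_j(\lambda)|_m\lesssim\rho_jv_j(\lambda)$. At other points, $W_j\ne0$ forces either $K_j*I<M_j/2$ or $|D_jI-\theta_j|>\kappa\rho_jM_j/2$. Each is a deviation of at least $c\kappa$ standard deviations, and so has probability at most $Ce^{-c\kappa}$. At these points, therefore, $|W_j(\lambda)|_m\lesssim M_j(\lambda)/T$. Since $\gamma_0<1/2$,

$$\|v_j\|^2\le\int(K_j*F)(x)\|f(\cdot-x)-f\|^2dx\lesssim2^{-2j\gamma_0}.$$

Minkowski's inequality gives $|W_j|_m\lesssim\rho_j2^{-j\gamma_0}+T^{-1}\lesssim\ell^{-\gamma_0}$.

For the other term, let $t\in(0,1)$ and $r\ge1$ satisfy $(1-t)/p+t/r=1/2$. Bound the minimum by $|\theta_j|^{1-t}(2\tau_j)^t$. Lemma 4.2(a) and the inequalities of Minkowski and Hölder give

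$$\big|\min\{|\theta_j|,2\tau_j\}\big|_m\lesssim\kappa\rho_j^t\|\theta_j\|_p^{1-t}\|M_j\|_r^t\lesssim\kappa\,\ell^{-t/2}\,2^{j(t/2-\beta(1-t))}\|F*f\|_r^t.\tag{4.5}$$

The exponent of $2^j$ vanishes at $t_0=2\beta/(2\beta+1)$.

If $p\le2$, take $t=t_0$, so that $r=2\beta/\gamma\ge2$. By (4.1), $\|F*f\|_r\lesssim\ell^{(1/p-1/r-\beta)_+}\ln T$. Since
$$-t_0/2+t_0(1/p-1/r-\beta)=-\gamma,$$
the right side of (4.5) is at most $\ell^{-a_*}$ up to logarithms.

If $p>2$, take $t=\max\{t_0,t_1\}$ with $t_1=(p-2)/(2p-2)$. Then $1\le r\le2$, so $\|F*f\|_r\lesssim1$. The right side of (4.5) is $O(\kappa\ell^{-t_0/2})$ if $t=t_0$. Otherwise it is $O(\kappa\ell^{-\beta(1-t_1)})=O(\kappa\ell^{-\gamma})$, because $2^j\le\ell$.

(c) Now $\|f\|_\infty\lesssim1$, so the path on $B_0$ is the image of a standard Gaussian sequence under an operator of bounded norm. Let $\Gamma=\max_j\|K_j*I\|_\infty^{1/2}$. This is a seminorm of the path, and it is at most $C/\kappa$ times the $L^2(B_0)$-norm.

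For every $r\ge2$ we have $\Gamma^2\lesssim T^{1/r}\|I\|_r$ and $\mathbb E\|I\|_r^r\le C_r$. Hence (4.3) gives $|\Gamma|_m\lesssim T^\eta+\sqrt m/\kappa$ for any fixed $\eta>0$.

The derivative of $I$ in a direction $y\in L^2(B_0)$ is $2\operatorname{Re}(d^X\overline{d^y})$. By the Cauchy–Schwarz inequality,

$$\big\|K_j*|d^Xd^y|\big\|\le\Gamma\|d^y\|=\Gamma\ell^{-1/2}\|y\| .$$

Thus $\|\nabla\mathcal E\|\lesssim\Gamma\ell^{-1/2}\ln T$. A second use of (4.3), together with (b), proves (c). □

The next lemma is a locally uniform form of the central limit theorem for Toeplitz quadratic forms under an $(L^q,L^{q'})$ condition; compare [1, 11].

**Lemma 4.5** *Assume $(\mathcal G)$. If $f_T,f\in\Sigma$ and $\|f_T-f\|\to0$, then, under $\mathbb P_{T,f_T}$, the variables $\sqrt T\langle\Phi'(f_T),J-f_T\rangle$ have bounded moments of each order and converge in law to $N(0,\sigma^2(f))$.*

*Proof* Put $g_T=\Phi'(f_T)$, and put $\gamma'=0$ if $\gamma>1/2$. By Parseval's identity,

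$$|\langle g_T,\mathbb EJ-f_T\rangle|\lesssim\int\min\{1,|u|/\ell\}\,|\hat g_T\hat f_T|\,du\lesssim\sum_{j\ge0}\min\{1,2^j/\ell\}2^{-j(\gamma+\gamma')}=o(T^{-1/2}).$$

Let $h=V_\ell g_T$ and $\varphi=f_Th$. By Lemma 4.1, $\varphi\to f\Phi'(f)$ in $L^2$. With $\Pi_i=\Pi_{B_i}$, put

$$A=\sum_{i=1,2}\Pi_ih\Pi_i,\qquad A'=\sum_{i=1,2}\Pi_i\varphi\Pi_i .$$

As in Lemma 4.2, $\sqrt T\langle g_T,J-\mathbb EJ\rangle=\sum\mu_i(\zeta_i^2-1)$, where

$$\sum\mu_i^r=(\pi\sqrt T/n)^r\operatorname{tr}(f_TA)^r,\qquad r=2,4 .$$

By (4.4), Hölder's inequality and Lemma 4.1(a),

$$\|f_T\Pi_ih-\Pi_i\varphi\|^2_{HS}\le\frac n{2\pi}\|h\|_{q'}^2\int\|f_T(\cdot+x)-f_T\|_q^2F_n(x)\,dx=o(T).$$

So $\|f_TA-A'\|_{HS}=o(\sqrt T)$. Moreover, $\|A'\|^2_{HS}=(n/\pi)\langle\varphi,F_n*\varphi\rangle$. For every $K$ we have $\|A'\|\le K+\sqrt n\|\varphi\mathbf 1_{\{|\varphi|>K\}}\|$, and hence $\|A'\|=o(\sqrt T)$.

Since $T/n\to2$, it follows that $2\sum\mu_i^2\to\sigma^2(f)$ and $\sum\mu_i^4\to0$. Lyapunov's theorem and (4.2) finish the proof. □

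### 4.2 Proofs of the Theorems

*Proof of Theorem 2.1* Under a density $\theta$, the variable $\int_0^Tx(t)X(t)dt$ has variance
$$\int\Big|\frac{\hat x(\lambda)}{1-i\lambda}\Big|^2u_\theta(\lambda)\,d\lambda,\qquad u_\theta=(1+\lambda^2)\theta .$$
The closure of the functions $\hat x/(1-i\lambda)$ is the Fourier image of $L^2[0,T]\oplus\operatorname{span}\{e^{-t}\mathbf 1_{t>T}\}$. The projection $\Pi$ onto it is $\Pi_{[0,T]}$ plus a projection of rank one. If $u_\theta$ is bounded away from zero and infinity, the observation is thus equivalent to a Gaussian field with covariance $C_\theta=\Pi u_\theta\Pi$.

Suppose that $C_f^{-1/2}(C_\theta-C_f)C_f^{-1/2}$ is Hilbert–Schmidt, with eigenvalues $|\mu_i|\le1/2$. The Feldman–Hájek formula for the likelihood ratio $\mathcal L=d\mathbb P_{T,\theta}/d\mathbb P_{T,f}$ gives, under $\mathbb P_{T,f}$,

$$\ln\mathcal L=\frac12\sum_i\Big[\frac{\mu_i\zeta_i^2}{1+\mu_i}-\ln(1+\mu_i)\Big],\qquad\mathbb E_f\mathcal L^2=\prod_i(1-\mu_i^2)^{-1/2}\le e^{\sum\mu_i^2}.\tag{4.6}$$

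For $\theta=\theta_t$ we have $\max|\mu_i|\le|t|\,\|h\|_\infty/\sqrt T$. The $\mu_i$ are the eigenvalues of $t/\sqrt T$ times

$$C_f^{-1}\Pi u_fh\Pi=\Pi h\Pi+C_f^{-1}\Pi u_f(1-\Pi)h\Pi .$$

By (4.4), $\|h\Pi-\Pi h\|_{HS}=o(\sqrt T)$ and $\|h\Pi\|_{HS}^2=T\|h\|^2/(2\pi)+O(1)$. Therefore $\sum\mu_i^2\to t^2\|h\|^2/(2\pi)$. Expanding (4.6) gives
$$\ln\mathcal L=\tfrac12\sum\mu_i(\zeta_i^2-1)-\tfrac14\sum\mu_i^2+o_P(1),$$
and Lyapunov's theorem applies to the first sum. □

*Proof of Theorem 2.2* Multiply $f$ by a constant slightly below one, mollify it, apply a smooth cutoff far from the origin, and add a small multiple of $(1+\lambda^2)^{-1}$. This gives densities $f^\circ\in\mathcal D$, arbitrarily close to $f$ in $L^2$, that satisfy the norm constraints of $\Sigma$ strictly.

For such an $f^\circ$ and each $t$, the density $\theta_t=f^\circ(1+th/\sqrt T)$ eventually lies in $\Sigma(f,\epsilon)$, and

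$$\sqrt T\big(\Phi(\theta_t)-\Phi(f^\circ)\big)\to t\langle f^\circ\Phi'(f^\circ),h\rangle .$$

We may replace $w$ by its lower semicontinuous version. By Theorem 2.1 and the Hájek–Le Cam theorem [23, Theorem 3.11.5], the lower limit in question is at least

$$\mathbb E\,w\big(\sqrt{4\pi}\,\zeta\,\langle f^\circ\Phi'(f^\circ),h\rangle/\|h\|\big).$$

We may assume $\sigma(f)>0$. Let $h\to f^\circ\Phi'(f^\circ)$ in $L^2$, and then let $f^\circ\to f$. Lemma 4.1 and Fatou's lemma give the result. □

*Proof of Theorem 3.1* Steps 1–3 do not use (3.3).

*Step 1: changing the process.* Let $U$ be as in Lemma 4.3. We have
$$\|I_B^{X+U}-I_B^X\|\le2\|I_B^X\|^{1/2}\|I_B^U\|^{1/2}+\|I_B^U\| .$$
The statistic (3.2) is $\delta$-Hölder in $(f_T^*,J_1,J_2)$, with a constant that grows polynomially in their norms. By Lemmas 4.2(a), 4.3(b) and 4.4(a), replacing $X$ by $X+U$ therefore changes $f_T^*$, $J_i$ and $\widetilde\Phi_T$ by at most

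$$C_Km^CT^{-K}\quad\text{in the norm }|\cdot|_m,\quad\text{for all }K\text{ and }m.\tag{4.7}$$

We may thus compute these statistics from $Y+Z$.

*Step 2: conditional second moments.* Write $V=V_\ell$ and $\xi_i=J_i-f=e_i+\xi_i'+\xi_i''$, where

$$e_i=V(F_n*f_1)-f+VI^Z_{B_i},\qquad\xi_i'=V(I^Y_{B_i}-\mathbb EI^Y_{B_i}),\qquad\xi_i''=2V\operatorname{Re}\big(d^Y_{B_i}\overline{d^Z_{B_i}}\big).$$

Let $\mathcal A$ be the $\sigma$-field generated by $Z$ and by the restriction of $Y$ to $B_0$. Then $f_T^*$, $e_1$ and $e_2$ are $\mathcal A$-measurable. By Lemma 4.3(a), the restrictions of $Y$ to the three blocks are independent. Given $\mathcal A$, the elements $\xi_1$ and $\xi_2$ are therefore independent.

Put $\Lambda=1+T^{\gamma_0}(\|I^Z_{B_1}\|+\|I^Z_{B_2}\|)$. Then $|\Lambda|_m\lesssim m$ and $\|e_i\|\lesssim\Lambda T^{-\gamma_0}$. For $g\in L^2_e$,

$$\mathbb E[\langle g,\xi_i'\rangle^2\mid\mathcal A]\lesssim\frac1T\int(Vg)^2(F_n*f_1^2),\qquad\mathbb E[\langle g,\xi_i''\rangle^2\mid\mathcal A]\lesssim\frac{\|f_1\|_\infty}T\int(Vg)^2I^Z_{B_i}.\tag{4.8}$$

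The first bound is Lemma 4.2(b). The second holds because $\langle g,\xi_i''\rangle$ is linear in $Y$, whose covariance operator has norm at most $2\pi\|f_1\|_\infty$. We also have

$$\|VuV\|_{HS}\lesssim\sqrt\ell\,\|u\|\qquad(u\in L^2).\tag{4.9}$$

Let $Q_i=\mathbb E[\xi_i\otimes\xi_i\mid\mathcal A]$. By (4.8), in the sense of quadratic forms,

$$0\le Q_i\lesssim e_i\otimes e_i+T^{-1}\|f_1\|_\infty VI^Z_{B_i}V+T^{-1}V(F_n*f_1^2)V .$$

Take $a<a_*$ and $a<\gamma_0<\min\{\gamma,1/2\}$. By Lemma 4.3(b) and (4.9), the first two operators on the right have Hilbert–Schmidt norm $O(\Lambda^2T^{-2\gamma_0})$. The third has operator norm $O(T^{-2\gamma_0})$ and Hilbert–Schmidt norm $O(T^{-1}\sqrt\ell\,\|f\|_4^2)$. If $\gamma>1/4$, then $\|f\|_4\lesssim1$ by (4.1). Hence

$$\|Q_i\|\lesssim\Lambda^2T^{-2\gamma_0},\qquad\text{and, if }\gamma>\tfrac14,\qquad\|Q_i\|_{HS}\lesssim\Lambda^2T^{-2\gamma_0}+(T\ln T)^{-1/2}.\tag{4.10}$$

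*Step 3: the expansion.* Let $\bar\xi=J-f$. Put $H=\Phi''(f_T^*)$ if $k=2$, and $H=0$ if $k=1$. Taylor's formula gives

$$R_T:=\widetilde\Phi_T-\Phi(f)-\langle\Phi'(f),\bar\xi\rangle=O(\mathcal E^s)+\langle G,\bar\xi\rangle+\tfrac12H[\xi_1,\xi_2],$$

where $G=\Phi'(f_T^*)+H(f-f_T^*)-\Phi'(f)$ satisfies $\|G\|\lesssim\mathcal E^{s-1}$. Both $G$ and $H$ are $\mathcal A$-measurable, so

$$\mathbb E[\langle G,\xi_i\rangle^2\mid\mathcal A]\le\|G\|^2\|Q_i\|,$$

$$\mathbb E\big[H[\xi_1,\xi_2]^2\mid\mathcal A\big]=\operatorname{tr}(HQ_2HQ_1)\le\|H\|^2\|Q_1\|_{HS}\|Q_2\|_{HS}.$$

Given $\mathcal A$, these variables have degree at most four in $Y$. Conditional hypercontractivity, (4.10) and Lemma 4.4(b) give, for fixed $m$,

$$|R_T|_m\lesssim T^{-sa}+\mathbf 1_{\{k=2\}}\big(T^{-2\gamma_0}+(T\ln T)^{-1/2}\big),\qquad|\langle\Phi'(f),\bar\xi\rangle|_m\lesssim T^{-\gamma_0}.\tag{4.11}$$

For $k=2$ the first bound requires $\gamma>1/4$. The constants depend on $\Phi$ only through $\|\Phi\|_{(s)}$.

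*Step 4: polynomial losses.* Condition (3.3) implies $sa_*>1/2$, and it implies $\gamma>1/4$. Choose $a>1/(2s)$ and $\gamma_0>1/4$. Then $|R_T|_m=o(T^{-1/2})$.

For large $T$, truncation changes $\widetilde\Phi_T$ by at most $|\widetilde\Phi_T-\Phi(f)|$, and only when this quantity exceeds one. By (4.11), the change is $O(T^{-K})$ in every moment, for every $K$. This proves (a).

Together with Lemma 4.5, (a) gives (b), with bounded moments of each order. Hence the risks for $w\in\mathbf W_{\rm pol}$ converge to $\mathbb Ew(\sigma(f)\zeta)$ along every sequence $T\to\infty$, $f_T\to f$. A diagonal argument gives IK-efficiency.

*Step 5: exponential losses.* Let $\gamma>1/2$ and $s\le2$, and keep $a>1/(2s)\ge1/4$. Apply Lemma 4.3 with $1/2<\gamma_0<\min\{\gamma,1\}$, so that $\|f_1\|_\infty\lesssim1$.

Let $g$ be $\mathcal A$-measurable with $\|g\|\le1$. Then $\|Vg\|_\infty\lesssim\sqrt\ell$. By (4.2), Lemma 4.2(b), (4.8) and (4.9), uniformly in $m\ge2$,

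$$|\langle g,\xi_i'\rangle|_m\lesssim\sqrt{m/T}+m\sqrt\ell/T,\qquad|\langle g,\xi_i''\rangle|_m\lesssim mT^{-1/4-\gamma_0/2},\qquad|\langle g,e_i\rangle|_m\lesssim mT^{-\gamma_0}.$$

Take $g=\Phi'(f_T^*)/(1+\|\Phi'(f_T^*)\|)$, so that

$$|\widetilde\Phi_T-\Phi(f)|\lesssim\mathcal E^s+(1+\mathcal E)|\langle g,\bar\xi\rangle| .$$

Let $2\le x\le T^{1/2}(\ln T)^{1/4}$. Apply Markov's inequality with $m=x$ to the bounds above, to Lemma 4.4(c), and to (4.7). Outside an event of probability $Ce^{-x}$,

$$\mathcal E\lesssim\sqrt x\,T^{-a}+x(T\ln T)^{-1/2}=o(1),\qquad\sqrt T\,\mathcal E^s\lesssim x\big(T^{1/2-sa}+(\ln T)^{-1/2}\big).$$

It follows that, for some $\eta_T\to0$,

$$\mathbb P_{T,f}\big(\sqrt T|\widehat\Phi_T-\Phi(f)|>C\sqrt x+\eta_Tx\big)\le Ce^{-x}.$$

If we take $\eta_T\ge2(\ln T)^{-1/8}$, the event is empty for all larger $x$, because of the truncation. Thus, for each $c$, the quantity $\mathbb E_f\exp(c\sqrt T|\widehat\Phi_T-\Phi(f)|)$ is bounded uniformly on $\Sigma$ for all large $T$. Step 4 now applies to $w\in\mathbf W_e$. □

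*Proof of Theorem 3.2* Let $f_0=c_0(1+\lambda^2)^{-1}$, with $c_0$ so small that $\|f_0\|_{p,\beta}$ and $\|f_0\|_1$ are at most $L/2$.

*First construction.* We place smooth bumps on a packing set, following the idea of [13, 19]. Take a compactly supported orthonormal wavelet basis of regularity greater than $\beta+1$. We use the wavelet description of Besov norms [17].

For large $j$, let $\phi_{jl}$, $1\le l\le d_j\asymp2^j$, be the normalized even extensions of the level-$j$ wavelets supported in $[1,2]$. Let $P_j$ be the projection onto their span. With $\varepsilon_j=c_12^{-j\beta}$, put

$$u_\omega=\varepsilon_jd_j^{-1/2}\sum_l\omega_l\phi_{jl},\qquad\omega\in\{-1,1\}^{d_j}.$$

Then $\|u_\omega\|=\varepsilon_j$, $\|u_\omega\|_\infty\lesssim\varepsilon_j$ and $\|u_\omega\|_{p,\beta}\lesssim c_1$. So $f_\omega=f_0+u_\omega\in\Sigma$ if $c_1$ is small. By the Varshamov–Gilbert lemma [22, Lemma 2.9], there is a set $\Omega_j$ of at least $2^{d_j/8}$ vectors such that $\|u_\omega-u_{\omega'}\|\ge\varepsilon_j/\sqrt2$ for distinct $\omega,\omega'\in\Omega_j$.

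Let $T_j=c_22^{j(2\beta+1)}$, and let $\mathcal L_\omega$ be the likelihood ratio of $f_\omega$ to $f_0$ at time $T_j$. By (4.4) and (4.6), for $c_2$ small,

$$\mathbb E_{f_0}\mathcal L_\omega^2\le e^{CT_j\varepsilon_j^2}\le|\Omega_j|^{1/2}.$$

For independent random signs $z_\omega$, the variable $|\Omega_j|^{-1}\sum z_\omega\mathcal L_\omega$ therefore has second moment at most $|\Omega_j|^{-1/2}$. For large $j$ we can thus fix the signs so that its $L^1(\mathbb P_{T_j,f_0})$-norm is at most $1/4$. Then every statistic $S$ with values in $[-1,1]$, based on $\mathbf X_T$ with $T\le T_j$, satisfies

$$\frac1{|\Omega_j|}\sum_{\omega\in\Omega_j}\mathbb E_{f_\omega}(S-z_\omega)^2\ge\frac12 .\tag{4.12}$$

This follows from $(S-z_\omega)^2\ge1-2z_\omega S$. By truncation, (4.12) holds for all real statistics.

Define

$$\Psi_j(x)=\sum_{\omega\in\Omega_j}z_\omega\,\chi\big(32\,\varepsilon_j^{-2}\|P_j(x-f_0)-u_\omega\|^2\big).$$

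The summands have separated supports, so $\|\Psi_j^{(i)}\|\lesssim\varepsilon_j^{-i}$ for $0\le i\le3$. Hence $\|\varepsilon_j^s\Psi_j\|_{(s)}\lesssim1$. We have $\Psi_j(f_\omega)=z_\omega$ for $\omega\in\Omega_j$. Also, $\Psi_j$ vanishes near $f_0$ and at the densities $f_\omega$ of all other levels.

Suppose now that $\beta\le1/(2s-2)$. Then $h_j:=2^{-j(\beta+1/2)}\lesssim\varepsilon_j^s$. We claim that $\Phi_0=\sum_jh_j\Psi_j$ belongs to $\mathcal F^s$. For $s<2$,

$$\|\Phi_0'(x)-\Phi_0'(y)\|\lesssim\sum_j\varepsilon_j^{s-1}\min\{1,\|x-y\|/\varepsilon_j\}\lesssim\|x-y\|^{s-1}.$$

For $s\ge2$, the Hessians of the summands act on mutually orthogonal subspaces, so their uniform bounds and Hölder bounds pass to the sum. Finally, $\|P_j\Phi_0'(x)\|\lesssim h_j/\varepsilon_j\lesssim2^{-j/2}$, so the gradients are bounded in $\mathbf H_2(1/2)$. This proves the claim.

Let $\Phi=\Phi_0+\eta\langle g,\cdot\rangle$, where $g\ne0$ is smooth, even and supported in $(-1,1)$. The linear term takes the same value at all $f_\omega$. By (4.12), $T_j$ times the minimax risk over $\{f_\omega:\omega\in\Omega_j\}$ is at least $T_jh_j^2/2=c_2/2$. On the other hand, $\sigma^2(f_0)=4\pi\eta^2\|f_0g\|^2$. A small $\eta>0$ gives the assertion.

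*Second construction.* Let $A=1/T$ if $p\le2$, and $A=T^{\beta p/(p-1)}$ if $p>2$. With $\psi$ as in Lemma 4.3, put

$$b(\lambda)=c_3T^{-\beta}A^{-1/p}\psi^2(\lambda/A),\qquad f^{(1)}=f_0+b,\qquad f^{(2)}=f_0+b\,(1+\cos5T\lambda).\tag{4.13}$$

Both perturbations are nonnegative, have spectrum in $[-7T,7T]$, and have $L^p$-norm $O(c_3T^{-\beta})$. For $p>2$ their $L^1$-norms are $O(c_3)$. Hence $f^{(1)},f^{(2)}\in\Sigma$ for small $c_3$. Also, $\|b\|\asymp T^{-\gamma}$.

The spectrum of $f^{(2)}-f^{(1)}$ lies in $\{|u|\ge3T\}$. The two densities therefore give the same law to $\mathbf X_T$. Since $b^2$ has spectrum in $[-4T,4T]$,

$$\|f^{(2)}-f^{(1)}\|^2=\tfrac12\|b\|^2,\qquad\|f^{(2)}-f_0\|^2=\tfrac32\|b\|^2 .$$

Suppose that $\gamma\le1/(2\bar s)$, and let $\Phi_0(x)=\|x-f_0\|^{\bar s}$. This functional belongs to $\mathbf C^s$. It belongs to $\mathcal F^s$ because, for $f\in\Sigma$,

$$\|D_j\Phi_0'(f)\|\le\bar s\,\|D_j(f-f_0)\|^{\bar s-1}\lesssim2^{-j(\bar s-1)\gamma}.$$

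Put $\Phi=\Phi_0+\eta\langle\psi^2,\cdot\rangle$. The linear term agrees at $f^{(1)}$ and $f^{(2)}$, so

$$\Phi(f^{(2)})-\Phi(f^{(1)})\ge cT^{-\bar s\gamma}\ge cT^{-1/2},$$

with $c$ independent of $\eta$. Every estimator has risk at least $c^2/(4T)$ at one of these two densities. Since $\sigma^2(f_0)=4\pi\eta^2\|f_0\psi^2\|^2$, a small $\eta>0$ again gives the assertion.

The last statements of the theorem now follow from Theorem 3.1(c). □

*Proof of Theorem 3.3* For the upper bound, regard $\Phi$ as a member of $\mathbf C^{\bar s}$ and use (3.2) with $k=1$. By (4.11),
$$\Delta_T\lesssim T^{-\bar sa}+T^{-\gamma_0}$$
for all $a<a_*$ and $\gamma_0<\min\{\gamma,1/2\}$. This gives the stated exponent with $\bar s$ in place of $s$. The two exponents coincide, because $2\beta/(2\beta+1)\ge\min\{\gamma,1/2\}$.

There are three lower bounds to prove.

- Theorem 2.2, applied at $f_0$ to a linear functional with a smooth gradient, gives $\Delta_T^2\gtrsim T^{-1}$.
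- The pair (4.13) and the linear functional with gradient $(f^{(2)}-f^{(1)})/\|f^{(2)}-f^{(1)}\|$ give $\Delta_T^2\gtrsim T^{-2\gamma}$.
- Let $j$ be the least index with $T_j\ge T$, and take $\Phi=c\,\varepsilon_j^s\Psi_j$. Then (4.12) gives $\Delta_T^2\gtrsim\varepsilon_j^{2s}\asymp T^{-2s\beta/(2\beta+1)}$. □
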